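\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{ENFusion: Electrical Networks for Gradient Fusion in Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In geographic Federated Learning (FL), each of $n$ zones trains its own model using gradients from other zones. This paper asks how many gradient evaluations that requires when the fusion weights are fixed and the losses are $\mu$-strongly convex, $L$-smooth and $G$-Lipschitz. The answer is governed by $\Gamma$, the least cost of an electrical network that joins the zones to a ground with effective resistance at most one, where conductance is priced by squared distance. Take any metric that bounds the distances between the optimal models, and weights at most a constant times uniform. Our algorithm, \textbf{ENFusion}, gives every model root-mean-square error $\varepsilon\le G/L$ with $O((L/\mu)^2\Gamma/\varepsilon^2)$ expected evaluations in total, where $\Gamma$ is taken at a resolution of order $\varepsilon$. We prove a lower bound for all randomized algorithms that matches this up to universal constants in the cost and the resolution. It holds in high dimension for every metric of diameter at least $G/L$, when $L/\mu\ge4$ and $G/(\mu\sqrt n)\le\varepsilon\le G/(1000L)$. At the finest of these accuracies, with $L/\mu$ fixed, a planar grid of side $G/L$ costs $\Theta(n\log n)$ evaluations, whereas sampling separately for each zone spends order $n^2$. Restricting the network to a dendrogram raises its cost by a factor $O(\log n)$, and the planar grid attains this factor.
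\end{abstract}

\section{Introduction}

Geographic FL divides mobile users into zones and keeps one model per zone \cite{jiang}. A zone improves its model by sending it to other zones and fusing the gradients that they return. With $n$ zones, complete fusion takes $n^2$ gradient evaluations per round. SGFusion \cite{sgfusion} lowers this cost by arranging the zones in a dendrogram and letting each zone sample its partners from it. Its authors ask which gradients should be shared to keep both utility and scalability. They give a convergence bound and experiments for their rule, but neither shows how cheap fusion can be.

\textbf{Challenges.} Sampling makes rounds cheaper and noisier. If each zone draws its own partners, the standard guarantee for accuracy $\varepsilon$ takes order $n/\varepsilon^2$ evaluations, which is $n^2$ again at $\varepsilon=n^{-1/2}$. To do better, a gradient evaluated at one zone's model must help zones whose models are different. To prove a rule optimal, one must account for every adaptive way of reusing gradients, on an arbitrary geometry of zones. This leads to the question: \textit{``Given the distances between the zones, what is the least number of gradients that trains all of their fused models?''}

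\textbf{Contributions.} We answer this question for fixed fusion weights and $\mu$-strongly convex, $L$-smooth, $G$-Lipschitz losses, in the range stated below. Write $\kappa=L/\mu$. Let $d$ be a metric that bounds the distances between the optimal fused models. Section~\ref{sec:method} defines $\Gamma_\delta(d)$, the cost of an electrical network for $d$ at resolution $\delta$. For uniform weights, with half of each objective on the zone's own loss as in SGFusion, the optimal dimension-free number $N^*$ of gradient evaluations satisfies
\begin{equation}
10^{-5}\,\frac{\kappa^2\,\Gamma_{1000\varepsilon}(d)}{\varepsilon^2}\le N^*\le C\,\frac{\kappa^2\,\Gamma_{\varepsilon/4}(d)}{\varepsilon^2},
\label{eq:main}
\end{equation}
where $C$ is universal. This holds for \textbf{every metric} of diameter at least $G/L$, whenever $\kappa\ge4$ and $G/(\mu\sqrt n)\le\varepsilon\le G/(1000L)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower end of this range is the accuracy at which separate sampling already costs as much as a complete round.

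The upper bound is attained by Electrical Network Fusion (\textbf{ENFusion}), in which two gradient evaluations give an unbiased estimate to every zone at once. The bound extends to all weights that are at most a constant times uniform, and to localized weights that vary slowly along a Euclidean $d$. Another version needs no metric at all and adapts to the geometry of the optimal models. On a planar grid of side $G/L$, with $\kappa\ge4$ fixed and $\varepsilon=G/(\mu\sqrt n)$, the optimal cost is $\Theta(n\log n)$ (Corollary~\ref{cor:grid}). Finally, the best network shaped as a dendrogram costs $O(\log n)$ times the best network, and this is tight in the plane (Theorem~\ref{thm:tree}).

\section{Background and Related Work}

\textbf{Personalized FL.} Even, Massouli\'e and Scaman \cite{even} determine how many \emph{samples} a client needs when its similarities to the other clients are known. Their method for serving each client optimally evaluates every sample at many models. Their cheaper method controls only the error averaged over clients. Deng, Kuzborskij and Mahdavi \cite{deng} ask whether many mixtures of the same losses can be minimized without solving each one separately. They show that the minimizer is Lipschitz in the weights and learn this map, which pays off when the number of targets is exponential in the number of sources. Tight oracle bounds are known for a single stochastic or finite-sum objective \cite{agarwal,woodworth}. We know of no earlier matching bounds for a family of fused objectives on a prescribed general metric.

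\textbf{Differences and networks.} Evaluating one sample at two nearby points is the basis of SVRG \cite{svrg} and of multilevel Monte Carlo \cite{heinrich,giles}. The latter has versions with a random level \cite{rhee} and on trees in metric spaces \cite{dolz}. Xu \cite{xu} optimizes general networks of pairwise difference measurements, and Ghosh, Boyd and Saberi \cite{ghosh} minimize effective resistance by convex programming. Our estimator builds on these ideas. The dual of our network problem is the largest expected squared supremum of a process with bounded $L^2$ increments. This duality is classical in the theory of summing operators and majorizing measures; see Talagrand \cite{talagrand} and Bednorz \cite{bednorz}. Our contribution is that this quantity governs the cost of fusion among all algorithms.

\textbf{Fused objectives.} Let $Z$ be a set of $n\ge2$ zones with losses $F_z:\R^p\to\R$, and let $\W\subset\R^p$ be compact and convex. Given $\alpha\in[0,1]$ and probability vectors $\lambda_z$ on $Z$, zone $z$ seeks the minimizer $\theta_z^*$ over $\W$ of
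\begin{equation}
H_z=\alpha F_z+(1-\alpha)\sum_{v\in Z}\lambda_{zv}F_v .
\end{equation}
A \emph{query} returns $F_v(\theta)$ and $\nabla F_v(\theta)$ for one zone $v$ and one point $\theta$. An algorithm is \emph{$\varepsilon$-accurate} if its outputs $\hat\theta_z\in\W$ satisfy $\E\|\hat\theta_z-\theta_z^*\|^2\le\varepsilon^2$ for every $z$. We measure how much the zones' weights differ by
\[
B=\sum_{v\in Z}\max_{z\in Z}\lambda_{zv}\ge1 .
\]

With its weights held fixed, the SGFusion update is a gradient step on $H_z$ with $\alpha=1/2$. Normalized label histograms lie within Euclidean distance $\sqrt2$ of each other. A zone's sampling probabilities in \cite{sgfusion} therefore differ by a factor of at most $e^{\sqrt2}$, and its attention scores by a factor of at most $e$. Weights proportional to their product have $B\le2e^{1+\sqrt2}<23$.

\section{Electrical Network Fusion}
\label{sec:method}

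\textbf{ENFusion Overview.} A coordinator connects the current models by an electrical network. It samples an edge and a zone, and asks that zone for its gradients at the two ends of the edge. Every zone uses their difference, weighted according to the voltage that its own unit current creates across the edge. Throughout, $\rho=G/L$.

\subsection{Networks and Their Cost}

Take a finite metric space $(Z,d)$ and add a \emph{ground} $o$. An edge $e=(a,b)$ is a pair of distinct points of $Z\cup\{o\}$, with a fixed orientation in which $o$ comes second. Its length $d_e$ is $d(a,b)$, or $\rho$ if $b=o$. For a function $x$ on $Z$, set $x_o=0$ and $\partial_ex=x_a-x_b$. A \emph{network} assigns conductances $c_e\ge0$ to the edges. Its energy and cost are
\[
\En_c(x)=\sum_ec_e(\partial_ex)^2,\qquad \mathrm{cost}(c)=\sum_ec_ed_e^2 .
\]
The network \emph{serves} a nonempty set $S\subseteq Z$ if $\En_c(x)\ge x_z^2$ for all $x$ and all $z\in S$. Equivalently, each $z\in S$ has effective resistance at most one to the ground. Define
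\begin{align*}
\Gamma(d,S)&=\min\{\mathrm{cost}(c): c\text{ serves }S\},\\
\Gamma_\delta(d)&=\max\{\Gamma(d,S): S\text{ is $\delta$-separated}\},
\end{align*}
where $\delta$-separated means that distinct points are at distance at least $\delta$. The minimum is a semidefinite program. We write $\Gamma(d)=\Gamma(d,Z)$, so that $\Gamma_\delta(d)\le\Gamma(d)$. For a finite Euclidean set $P$, we write $\Gamma(P)$ for this quantity on the metric space $P$.

\subsection{Gradient Estimators}

Suppose that the zones in $S$ hold models $\theta_z\in\W$. Zone $z$ needs the vector $g_z=\sum_v\lambda_{zv}\nabla F_v(\theta_z)$.

\textbf{Shared estimator.} Let $P=\{\theta_z:z\in S\}$, and let $c$ be an optimal network on $P$, of cost $\gamma=\Gamma(P)$. The matrix $\Lambda$ of the form $\En_c$ is positive definite, and $(\Lambda^{-1})_{aa}=\max_{x\ne0}x_a^2/\En_c(x)\le1$. Let $\phi^z$ be the column of $\Lambda^{-1}$ indexed by $\theta_z$. For every function $x$ on $P$,
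\begin{equation}
\sum_ec_e\,\partial_e\phi^z\,\partial_ex=x_{\theta_z},\qquad \En_c(\phi^z)\le1 .
\label{eq:green}
\end{equation}
Draw an edge $e=(a,b)$ with probability $c_ed_e^2/\gamma$. Independently, draw a zone $v$ with probability $\nu_v=\max_z\lambda_{zv}/B$. With the convention $\nabla F_v(o)=0$, every $z\in S$ forms
\begin{equation}
\hat g_z=\frac{\lambda_{zv}}{\nu_v}\,\frac{\gamma\,\partial_e\phi^z}{d_e^2}\,\big(\nabla F_v(a)-\nabla F_v(b)\big).
\label{eq:shared}
\end{equation}
One draw takes at most two queries, whatever the size of $S$.

\textbf{Local estimator.} This variant is meant for localized weights, where $B$ is large. Take an optimal network on the metric space $(S,d)$, with cost $\gamma$ and potentials $\phi^z$ indexed by zones. Draw $e=(a,b)$ as before, and then $v\sim\lambda_a$. If $b=o$, set $\Delta=\nabla F_v(\theta_a)$. Otherwise let $s=\|\lambda_a-\lambda_b\|_1$, draw $w$ with probability $|\lambda_{aw}-\lambda_{bw}|/s$, and set
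\begin{multline*}
\Delta=\nabla F_v(\theta_a)-\nabla F_v(\theta_b)\\
+s\,\mathrm{sign}(\lambda_{aw}-\lambda_{bw})\nabla F_w(\theta_b),
\end{multline*}
omitting the last term if $s=0$. Every $z\in S$ forms
\begin{equation}
\hat g_z=\gamma\,d_e^{-2}\,(\partial_e\phi^z)\,\Delta .
\label{eq:local}
\end{equation}

\subsection{ENFusion Training}

Alg.~\ref{alg:main} halves the error in each phase. In the \emph{blind} mode it is given no metric, and every zone trains. In the \emph{informed} and \emph{local} modes it is given $d$ and trains only representatives at the current resolution. The local mode uses Eq.~\eqref{eq:local} with $K=100$. The other modes use Eq.~\eqref{eq:shared} with $K=B$. We write $\Pi$ for the projection onto $\W$.

\begin{algorithm}[t]
\caption{ENFusion Training}\label{alg:main}
\textbf{Input:} Accuracy $\varepsilon$, mode, and any models $\theta_z\in\W$\\
\textbf{Output:} One model per zone
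\begin{algorithmic}[1]
\FOR{$j=1,\dots,J=\lceil\log_2(2\kappa\rho/\varepsilon)\rceil$}
\STATE $\delta_j\leftarrow2\kappa\rho\,2^{-j}$
\STATE $S\leftarrow Z$ in the blind mode, and otherwise a maximal $(\delta_j/2)$-separated subset of $(Z,d)$
\FOR{$\lceil4\kappa\rceil$ rounds}
\STATE \textbf{Build} the estimator's network, of cost $\gamma$
\STATE \textbf{Average} $m=\lceil8K\kappa\gamma/\delta_j^2\rceil$ independent draws of $(\hat g_z)_{z\in S}$ to obtain $(\bar g_z)_{z\in S}$
\STATE $\forall z\in S$: $\theta_z\leftarrow\Pi\big(\theta_z-\frac1L[\alpha\nabla F_z(\theta_z)+(1-\alpha)\bar g_z]\big)$
\ENDFOR
\STATE \textbf{Copy} to each $z\notin S$ the model of its nearest zone in $S$
\ENDFOR
\STATE \textbf{Return:} $(\theta_z)_{z\in Z}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Convergence Analysis}

We use the following assumptions.

\begin{assumption}\label{a:convex}
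Every $F_z$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a:lip}
$\|\nabla F_z(\theta)\|\le G$ for all $z\in Z$ and $\theta\in\W$.
\end{assumption}
\begin{assumption}\label{a:metric}
$\|\theta_z^*-\theta_{z'}^*\|\le d(z,z')$ for all $z,z'\in Z$.
\end{assumption}

These differ from the assumptions of \cite{sgfusion} in two main ways. We add smoothness. We also bound the distances between the \emph{fused} optima by a metric, where \cite{sgfusion} bounds those between the local optima by one constant.

Call a real random process $(X_z)_{z\in Z}$ \emph{admissible} if $\E(\partial_eX)^2\le d_e^2$ for all edges, including those to the ground.

\begin{lemma}\label{lem:dual}
Let $S\subseteq Z$ be nonempty.
\begin{enumerate}
\item[(i)] $\Gamma(d,S)$ is the maximum of $\E\max_{z\in S}X_z^2$ over admissible processes.
\item[(ii)] $\rho^2\le\Gamma(d,S)\le|S|\rho^2$. If $S$ is $\delta$-separated, then $\Gamma(d,S)\ge|S|\min(\delta/2,\rho)^2$.
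\item[(iii)] If $f$ is a $1$-Lipschitz map from $Z$ to a Euclidean space, then $\Gamma(f(S))\le\Gamma(d,S)$. In particular, $\Gamma(P')\le\Gamma(P)$ for Euclidean sets $P'\subseteq P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $c$ serves $S$ and $X$ is admissible, then $\E\max_SX_z^2\le\E\,\En_c(X)\le\mathrm{cost}(c)$. For the converse, let $\mathcal K=\{x\in[-1,1]^Z:\max_S|x_z|=1\}$. Clipping to $[-1,1]$ does not increase energy, so $c$ serves $S$ exactly when $\En_c\ge1$ on $\mathcal K$. By scaling,
\[
\frac1{\Gamma(d,S)}=\max_w\min_{x\in\mathcal K}\sum_ew_e\frac{(\partial_ex)^2}{d_e^2},
\]
where $w$ ranges over probability vectors on the edges. The minimax theorem gives a finitely supported random $x\in\mathcal K$ with $\E(\partial_ex)^2\le d_e^2/\Gamma(d,S)$ for all $e$. Take $X=\Gamma(d,S)^{1/2}x$.

(ii) The process $X\equiv\rho$ gives the first inequality. Unit conductances from $S$ to the ground give the second. For the third, let $r=\min(\delta/2,\rho)$ and $f_a(z)=(r-d(z,a))_+$. The functions $f_a$, $a\in S$, have disjoint supports. If $f_a(z)$ and $f_b(z')$ are positive with $a\ne b$, their sum is at most $d(z,z')$. Hence $\sum_a(\partial_ef_a)^2\le d_e^2$ for every edge. So $X=\sqrt{|S|}f_a$, with $a$ uniform in $S$, is admissible, and $\max_SX_z^2=|S|r^2$.

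(iii) An admissible process on $f(S)$ is a $1$-Lipschitz map into the ball of radius $\rho$ in $L^2$. By Kirszbraun's theorem \cite{kirszbraun}, a $1$-Lipschitz map from a subset of one Hilbert space to another extends to a $1$-Lipschitz map on the whole space. Extend the process, project onto the ball, compose with $f$, and apply (i).
\end{proof}

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{a:convex} and~\ref{a:lip}, and given the current models, the shared estimator satisfies $\E\hat g_z=g_z$ and $\E\|\hat g_z\|^2\le BL^2\gamma$ for every $z\in S$.
\end{lemma}

\begin{proof}
The mean is $\sum_v\lambda_{zv}\sum_ec_e\,\partial_e\phi^z\,\partial_e(\nabla F_v)$, which equals $g_z$ by Eq.~\eqref{eq:green}. Since $G=L\rho$, we have $\|\partial_e(\nabla F_v)\|\le Ld_e$ on every edge. Therefore
\[
\E\|\hat g_z\|^2\le\sum_{v:\nu_v>0}\frac{\lambda_{zv}^2}{\nu_v}\cdot L^2\gamma\,\En_c(\phi^z)\le BL^2\gamma .\qedhere
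\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:convex} and~\ref{a:lip} hold, and let $0<\varepsilon\le\rho$. In each case below, Alg.~\ref{alg:main} is $\varepsilon$-accurate, and its expected number of queries is at most a universal constant times the stated quantity.
\begin{enumerate}
\item[(a)] Blind mode, with $P^*=\{\theta_z^*:z\in Z\}$:
\[
B\kappa^2\big(\Gamma(P^*)/\varepsilon^2+n\log(2\kappa\rho/\varepsilon)\big).
\]
\item[(b)] Informed mode, under Assumption~\ref{a:metric}:
\[
B\kappa^2\,\Gamma_{\varepsilon/4}(d)/\varepsilon^2 .
\]
\item[(c)] Local mode, under Assumption~\ref{a:metric}, if $d$ is Euclidean and $\rho\|\lambda_z-\lambda_{z'}\|_1\le d(z,z')$ for all $z,z'$:
\[
\kappa^2\,\Gamma_{\varepsilon/4}(d)/\varepsilon^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We treat (a) and (b) first.

\emph{Accuracy.} Let $R_z=\E\|\theta_z-\theta_z^*\|^2$. We show that $R_z\le\delta_j^2$ for all $z$ after phase $j$. The assumptions give $\mathrm{diam}\,\W\le2G/\mu=\delta_0$, which settles $j=0$.

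Consider phase $j$ and write $\delta=\delta_j$. The map $\theta\mapsto\theta-\nabla H_z(\theta)/L$ is $(1-1/\kappa)$-Lipschitz, and its composition with $\Pi$ fixes $\theta_z^*$. By Lemma~\ref{lem:est}, the noise in a step has conditional mean zero and second moment at most $K\gamma/m\le\delta^2/(8\kappa)$. Since $\Pi$ is nonexpansive, each round gives
\begin{equation}
R_z^{\rm new}\le(1-1/\kappa)R_z+\delta^2/(8\kappa),\qquad z\in S .
\label{eq:rec}
\end{equation}
The phase starts with $R_z\le4\delta^2$, and Eq.~\eqref{eq:rec} preserves this bound. After $\lceil4\kappa\rceil$ rounds, $R_z\le(4e^{-4}+1/8)\delta^2\le\delta^2/4$ on $S$. By maximality of $S$ and Assumption~\ref{a:metric}, copying adds at most $\delta/2$ to the root-mean-square error. This completes the induction, and $\varepsilon/2<\delta_J\le\varepsilon$.

\emph{Cost of the networks.} In every round of the phase, for $a,b\in S$,
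\begin{equation}
\big(\E\|\theta_a-\theta_b\|^2\big)^{1/2}\le\|\theta_a^*-\theta_b^*\|+4\delta .
\label{eq:rms}
\end{equation}
We compare the algorithm's network with a deterministic one on $S$. Choose a maximal $S'\subseteq S$ whose optima are pairwise at least $4\delta$ apart, and put on $S'$ an optimal network for those optima. Join each remaining $a\in S$ by a unit conductance to some $a'\in S'$ with $\|\theta_a^*-\theta_{a'}^*\|<4\delta$. Then double all conductances. The result serves $S$, because $x_a^2\le2x_{a'}^2+2(x_a-x_{a'})^2$.

Merging zones with equal current models turns it into a network that serves $P$. By Eq.~\eqref{eq:rms}, its edges inside $S'$ at most double in root-mean-square length, and the joining edges have root-mean-square length at most $8\delta$. Using Lemma~\ref{lem:dual}(iii), with $P_S^*=\{\theta_z^*:z\in S\}$,
\begin{equation}
\E\gamma\le8\,\Gamma(P_S^*)+128\,|S|\,\delta^2 .
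\label{eq:gamma}
\end{equation}

\emph{Counting queries.} A round takes at most $|S|+2m\le3|S|+16B\kappa\gamma/\delta^2$ queries. A phase has at most $5\kappa$ rounds, and $\sum_j\delta_j^{-2}\le6/\varepsilon^2$. With Eq.~\eqref{eq:gamma}, this proves (a).

For (b), write $\bar\Gamma=\Gamma_{\varepsilon/4}(d)$. The set $S$ is $(\delta/2)$-separated and $\delta/2>\varepsilon/4$. Lemma~\ref{lem:dual} therefore gives
\[
\Gamma(P_S^*)\le\bar\Gamma,\qquad |S|\min(\delta/4,\rho)^2\le\bar\Gamma .
\]
If $\delta\le4\rho$, Eq.~\eqref{eq:gamma} yields $\E\gamma=O(\bar\Gamma)$. Otherwise $\gamma\le|S|\rho^2\le\bar\Gamma$. In both cases $|S|\le16\bar\Gamma/\delta^2+\bar\Gamma/\rho^2$. The total is thus $O(B\kappa^2\bar\Gamma/\varepsilon^2+\kappa J\bar\Gamma/\rho^2)$. Since $J\le2\kappa\rho/\varepsilon\le2\kappa\rho^2/\varepsilon^2$, (b) follows.

\emph{Local mode.} The network is now deterministic, and $\gamma\le\bar\Gamma$ by Lemma~\ref{lem:dual}(iii) because $d$ is Euclidean. Given the models and the edge, $\Delta$ has mean $\partial_eg$. So $\hat g_z$ is conditionally unbiased by Eq.~\eqref{eq:green}, applied on $S$.

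On a ground edge, $\|\Delta\|\le Ld_e$. On any other edge, $\|\Delta\|\le L(\|\theta_a-\theta_b\|+d_e)$. While $R_z\le4\delta^2$ on $S$, Eq.~\eqref{eq:rms} and $d_e\ge\delta/2$ bound its root mean square by $L(2d_e+4\delta)\le10Ld_e$. The calculation of Lemma~\ref{lem:est}, averaged also over the models, gives $\E\|\hat g_z\|^2\le100L^2\gamma$. Hence Eq.~\eqref{eq:rec} holds by induction over the rounds, and accuracy follows as before. A round takes at most $|S|+3m$ queries, and the count in (b) applies with $100$ in place of $B$.
\end{proof}

By Lemma~\ref{lem:dual}(iii), $\Gamma(P^*)\le\Gamma(d)$ for every $d$ that satisfies Assumption~\ref{a:metric}. The blind mode therefore benefits from any such metric without being told of it, and needs no label histograms to build its network.

\subsection{Complexity Analysis}

We now show that the network cost is unavoidable. The algorithm may be randomized and adaptive, may know $d$, and may query the same zone at any number of points.

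\begin{theorem}\label{thm:lower}
Let $\alpha=1/2$, $\lambda_{zv}=1/n$ and $\kappa\ge4$. Let $d$ be any metric on $Z$ of diameter at least $\rho$, and let
\[
G/(\mu\sqrt n)\le\varepsilon\le\rho/1000 .
\]
Suppose that, in every dimension and on every instance satisfying Assumptions~\ref{a:convex}--\ref{a:metric}, an algorithm is $\varepsilon$-accurate and makes at most $N$ queries in expectation. Then
\[
N\ge10^{-5}\,\kappa^2\,\Gamma_{1000\varepsilon}(d)/\varepsilon^2 .
\]
The same holds if the instances are restricted to quadratic losses.
\end{theorem}

\begin{proof}
Rescale so that $L=G=\rho=1$. Then $\mu=1/\kappa\le1/4$, $n^{-1/2}\le\mu\varepsilon$ and $n\ge\kappa^2$. Put $\delta=1000\varepsilon\le1$ and $\bar\Gamma=\Gamma_\delta(d)$.

\emph{Step 1: Embedding the zones.} We first find a $\delta$-separated set $S$ and an admissible $X$ whose centered version $Y_z=X_z-\frac1n\sum_vX_v$ satisfies
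\[
\E\max_{z\in S}Y_z^2\ge\bar\Gamma/16 .
\]
If $\bar\Gamma\ge4$, take $S$ and $X$ that attain $\bar\Gamma$ in Lemma~\ref{lem:dual}(i). The average $\frac1n\sum_vX_v$ has $L^2$ norm at most one, so the left side is at least $(\sqrt{\bar\Gamma}-1)^2\ge\bar\Gamma/4$. If $\bar\Gamma<4$, take $S=\{a,b\}$ with $d(a,b)\ge1$, and $X_z=\min(d(a,z),1)$. The left side is then at least $1/4$.

Let $\psi=(\psi_1,\dots,\psi_D)$ be an orthonormal basis of the span of $\{Y_z:z\in S\}$ in $L^2$. By Lemma~\ref{lem:dual}(ii),
\begin{equation}
D\le|S|\le4\bar\Gamma/\delta^2 .
\label{eq:D}
\end{equation}
Set $u_z=\E[Y_z\psi]\in\R^D$ for every $z\in Z$. Then
\[
\sum_zu_z=0,\quad\|u_z\|\le2,\quad\|u_z-u_v\|\le\min(d(z,v),2).
\]
For $z\in S$ we have $Y_z=\langle u_z,\psi\rangle$. For any positive definite $V$, it follows that $Y_z^2\le(u_z^\top V^{-1}u_z)(\psi^\top V\psi)$. Taking the maximum over $S$ and then expectations,
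\begin{equation}
\max_{z\in S}u_z^\top V^{-1}u_z\ge\frac{\bar\Gamma}{16\tr V}.
\label{eq:spread}
\end{equation}

\emph{Step 2: A random instance.} Let $A$ and $W_v$, $v\in Z$, be independent $q\times D$ matrices with independent centered Gaussian entries. The entries have variance $\mu^2/q$ in $A$ and $1/q$ in $W_v$. Put $\Xi_v=A+W_v$. All limits below are as $q\to\infty$, with everything else fixed. By the law of large numbers,
\begin{equation}
\Xi_v^\top\Xi_w\to(\mu^2+\mathbf 1_{v=w})I_D\quad\text{in probability}.
\label{eq:gram}
\end{equation}
Define
\[
\beta=\frac18+\frac\kappa{64n},\quad\eta=\beta+\frac\mu{64},\quad\zeta=2\mu\eta+\frac1{32},
\]
so that $\beta\le\eta<1/7$ and $\zeta<1/9$. Write $\theta=(y,t)\in\R^D\times\R^q$, let $\W$ be the ball of radius $1/2$ about the origin, and set
\begin{align*}
r_v(\theta)&=y-\Xi_v^\top t-\beta u_v,\\
F_v(\theta)&=\tfrac\mu2\|\theta\|^2+\tfrac18\|r_v(\theta)\|^2-\zeta\langle u_v,y\rangle .
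\end{align*}
The gradient is
\begin{equation}
\nabla F_v=\big(\mu y+\tfrac14r_v-\zeta u_v,\ \ \mu t-\tfrac14\Xi_vr_v\big).
\label{eq:grad}
\end{equation}
With probability tending to one, $\|\Xi_v\|_{\rm op}^2\le2$ for all $v$. The Hessian of $F_v$ then has eigenvalues in $[\mu,\mu+3/4]\subseteq[\mu,1]$. Moreover,
\[
\|\nabla F_v(0)\|\le2(\beta/4+\zeta)+\sqrt2\,\beta/2<1/2 .
\]
So Assumptions~\ref{a:convex} and~\ref{a:lip} hold.

\emph{Step 3: Locating the optima.} Let $\bar\theta_z=(\eta u_z,\bar t_z)$, where
\[
\bar t_z=\frac\kappa{64n}\sum_v\Xi_v(u_z-u_v).
\]
By Eq.~\eqref{eq:gram} and $\sum_vu_v=0$,
\[
\Xi_v^\top\bar t_z\to\frac\mu{64}u_z+\frac\kappa{64n}(u_z-u_v).
\]
Hence $r_v(\bar\theta_z)\to(u_z-u_v)/8$, and in particular $r_z(\bar\theta_z)\to0$. By Eq.~\eqref{eq:grad}, up to vectors whose norms tend to zero in probability, the two blocks of $2\nabla H_z(\bar\theta_z)$ are
\[
\Big(2\mu\eta+\frac1{32}-\zeta\Big)u_z,\qquad 2\mu\bar t_z-\frac1{32n}\sum_v\Xi_v(u_z-u_v).
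\]
Both are zero. By strong convexity, the distance from $\bar\theta_z$ to the unconstrained minimizer of $H_z$ tends to zero in probability.

Eq.~\eqref{eq:gram} and $n\ge\kappa^2$ also give, as limits in probability,
\[
\lim\|\bar t_z\|^2\le\frac8{64^2},\qquad\lim\|\bar t_z-\bar t_{z'}\|^2\le\frac{2\,d(z,z')^2}{64^2}.
\]
Thus $\lim\|\bar\theta_z\|<1/2$ and $\lim\|\bar\theta_z-\bar\theta_{z'}\|\le d(z,z')/2$. Distinct zones are at a fixed positive distance. So there is an event $\mathcal V$ of probability $1-o(1)$ on which Assumptions~\ref{a:convex}--\ref{a:metric} hold and $\max_z\|\theta_z^*-\bar\theta_z\|$ is at most a deterministic $o(1)$.

\emph{Step 4: From training to estimation.} Choose integers $N_q\to\infty$ with $N_q\Pr(\mathcal V^c)\to0$. Stop the algorithm after $N_q$ queries, and output zero if it has not finished. On the random instance, its expected number of queries is at most $N+o(1)$. On an instance in $\mathcal V$, it is stopped early with probability at most $N/N_q$.

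Let $\hat t_z$ be the second block of its output. The outputs are bounded, and $\bar t_z$ has fourth moments bounded uniformly in $q$. Hence $\E\|\hat t_z-\bar t_z\|^2\le\varepsilon^2+o(1)$. Next,
\[
64\mu\,\bar t_z=Au_z+\frac1n\sum_vW_v(u_z-u_v),
\]
and the last term has mean square at most $4/n\le(2\mu\varepsilon)^2$. Therefore
\begin{equation}
\E\|64\mu\,\hat t_z-Au_z\|^2\le(66\mu\varepsilon)^2+o(1).
\label{eq:good}
\end{equation}

\emph{Step 5: The information in a query.} The answer to a query $(v,\theta)$ can be computed from $\Xi_v^\top t$, followed by $\Xi_vr_v(\theta)$. These are $D+q$ linear measurements of $\Xi_v$, and each functional is determined by earlier observations. We condition on all such measurements and on the algorithm's random seed.

Let $Q_v$ be the orthogonal projector of $\R^{q\times D}$ onto the span of the functionals applied to $\Xi_v$. Each functional, and the decision to stop, depends only on the past. By induction, the posterior is therefore the Gaussian prior conditioned on the values $Q_v\Xi_v=Q_vA+Q_vW_v$, with the $Q_v$ treated as fixed. So $A$ has posterior covariance $(qM)^{-1}$, where
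\[
M=\kappa^2I+\sum_vQ_v .
\]
Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\R^q$. Define a deterministic positive definite $D\times D$ matrix $V$ by
\[
w^\top Vw=\frac1q\sum_{i=1}^q\E\langle\mathbf e_iw^\top,M(\mathbf e_iw^\top)\rangle .
\]
Each query raises $\tr M$ by at most $D+q$, so
\begin{equation}
\tr V=\tfrac1q\E\tr M\le\kappa^2D+N+o(1).
\label{eq:trace}
\end{equation}
Any estimator of $Au_z$ has mean squared error at least the expected posterior variance, which is
\[
\frac1q\sum_{i=1}^q\E\langle\mathbf e_iu_z^\top,M^{-1}(\mathbf e_iu_z^\top)\rangle .
\]
Apply $\langle x,M^{-1}x\rangle\ge2\langle x,x'\rangle-\langle x',Mx'\rangle$ with $x'=\mathbf e_iw^\top$ and $w=V^{-1}u_z$. This bounds the last display below by $2\langle u_z,w\rangle-w^\top Vw=u_z^\top V^{-1}u_z$.

Combining Eqs.~\eqref{eq:spread}, \eqref{eq:good} and \eqref{eq:trace}, and letting $q\to\infty$,
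\[
\kappa^2D+N\ge\frac{\kappa^2\bar\Gamma}{16\cdot66^2\,\varepsilon^2}.
\]
By Eq.~\eqref{eq:D}, $D\le\bar\Gamma/(250000\,\varepsilon^2)$. The theorem follows because $1/69696-1/250000>10^{-5}$.
\end{proof}

Uniform weights have $B=1$, so Theorems~\ref{thm:upper}(b) and~\ref{thm:lower} prove Eq.~\eqref{eq:main}, including its dependence on $\kappa$. In this range, comparing models two at a time is as good as any other use of the queries, up to constants in the cost and the accuracy.

\section{Analytical Evaluation}

We evaluate the bounds in two respects: \textbf{(1)} the cost of fusion on concrete geometries; and \textbf{(2)} the loss from using a dendrogram. Both use the next lemma. Let $\Ball(z,r)$ be the closed ball in $Z$, and let $r_j=\rho\,5^{-j}$. A network $c$ defines a measure $\omega$ on $Z$ by $\omega(a)=\sum_{e\ni a}c_ed_e^2$. Its total mass is at most $2\,\mathrm{cost}(c)$.

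\begin{lemma}\label{lem:balls}
If $c$ serves $\{z\}$, then for every integer $J\ge0$,
\[
\sum_{j=0}^J\frac{r_j^2}{\omega(\Ball(z,r_j/2))}\le\frac{25}4 .
\]
\end{lemma}

\begin{proof}
Call the sum $\Sigma$ and its denominators $\omega_j$. They are positive, because some edge at $z$ has positive conductance. Let $f_j(a)$ be the length of $[r_{j+1}/2,r_j/2]\cap[d(z,a),\infty)$. Then $f_j(z)=2r_j/5$, and $\sum_j|\partial_ef_j|\le d_e$ on every edge. Also $\partial_ef_j=0$ unless $e$ has an end in $\Ball(z,r_j/2)$.

Put $x=\sum_j(r_j/\omega_j)f_j$. Then $(\partial_ex)^2$ is at most $d_e^2$ times the sum of $(r_j/\omega_j)^2$ over the balls that contain an end of $e$. Hence $\En_c(x)\le\sum_j(r_j/\omega_j)^2\omega_j=\Sigma$. Since $x_z=2\Sigma/5$ and $x_z^2\le\En_c(x)$, we get $\Sigma\le25/4$.
\end{proof}

\subsection{Accuracy and Scalability}

The baseline runs one stochastic gradient method per zone, each with its own sampled partners. Its standard guarantee \cite{rakhlin} takes order $nG^2/(\mu\varepsilon)^2$ queries. This corresponds to the star network, which joins every zone directly to the ground at cost $n\rho^2$. At $\varepsilon=G/(\mu\sqrt n)$ it spends order $n^2$ queries on every geometry.

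\begin{table}[t]
\centering
\caption{Optimal cost of fusion at $\varepsilon=G/(\mu\sqrt n)$.}
\label{tab:grid}
\begin{tabular}{lcc}
\toprule
Metric $d$ & $\Gamma(d)/\rho^2$ & Queries\\
\midrule
Grid, $k=1$ & $\Theta(1)$ & $\Theta(n)$\\
Grid, $k=2$ & $\Theta(\log n)$ & $\Theta(n\log n)$\\
Grid, $k\ge3$ & $\Theta(n^{1-2/k})$ & $\Theta(n^{2-2/k})$\\
All distances equal to $\rho$ & $\Theta(n)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:grid}
Fix $\kappa\ge4$ and $k\ge1$, and take the weights of Theorem~\ref{thm:lower}. The grid is $\rho\{0,1/\ell,\dots,1\}^k$ with the Euclidean metric, so $n=(\ell+1)^k$. As $n\to\infty$, the network cost and the optimal dimension-free number of queries under Assumptions~\ref{a:convex}--\ref{a:metric} have the orders in Table~\ref{tab:grid}.
\end{corollary}

\begin{proof}
Take $\rho=1$, so that $\kappa^2/\varepsilon^2=n$. By Eq.~\eqref{eq:main}, it suffices to bound $\Gamma(d)$ from above and $\Gamma_\delta(d)$ from below, where $\delta=1000\kappa/\sqrt n$.

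With unit conductances, the largest effective resistance $R$ between vertices of the grid graph is $O(\ell)$ for $k=1$, $O(\log\ell)$ for $k=2$, and $O(1)$ for $k\ge3$ \cite{chandra}. Put conductance $2R$ on the grid edges and conductance $2$ on one ground edge. This serves $Z$ at cost at most $2+2Rkn/\ell^2$, which gives the upper bounds for grids. Lemma~\ref{lem:dual}(ii) gives the last row and the lower bound for $k=1$. It also gives the lower bound for $k\ge3$, where $\delta\le1/\ell$ for large $n$.

For $k=2$ we have $\delta\ge1/\ell$. Let $S$ be a maximal $\delta$-separated set. Discs of radius $2\delta$ about $S$ cover the square, so $|S|\ge1/(4\pi\delta^2)$. For $r\ge\delta$, a disc of radius $r/2$ contains at most $4r^2/\delta^2$ points of $S$. Let $c$ serve $S$ at cost $\gamma$. When $r_j\ge\delta$, the average of $\omega(\Ball(z,r_j/2))$ over $z\in S$ is then at most $32\pi\gamma r_j^2$. Average Lemma~\ref{lem:balls} over $S$. By Jensen's inequality, each such $j$ contributes at least $1/(32\pi\gamma)$. Hence $\gamma=\Omega(\log(1/\delta))=\Omega(\log n)$.
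\end{proof}

When the weights themselves come from geography, no similarity between the zones' data is needed.

\begin{corollary}\label{cor:kernel}
Let the zones have distinct positions $s_z\in[0,1]^2$. Let $\alpha=0$ and $\lambda_{zv}\propto\exp(-\|s_z-s_v\|/h)$ with $0<h\le1$. Under Assumptions~\ref{a:convex} and~\ref{a:lip} alone, for every $0<\varepsilon\le\rho$, the local mode with a suitable metric is $\varepsilon$-accurate with
\[
O\Big(\frac{\kappa^2\log n}{h^2}\cdot\frac{G^2}{\mu^2\varepsilon^2}\Big)\quad\text{queries}.
\]
\end{corollary}

\begin{proof}
The derivative of the softmax in a direction $x$ has entries $\lambda_v(x_v-\langle\lambda,x\rangle)$. Its $\ell_1$ norm is at most the standard deviation of $x$ under $\lambda$, and so at most $\|x\|_\infty$. Thus $\|\lambda_z-\lambda_{z'}\|_1\le\|s_z-s_{z'}\|/h$. The optimality conditions and strong convexity give
\[
\mu\|\theta_z^*-\theta_{z'}^*\|\le\sup_\W\|\nabla H_z-\nabla H_{z'}\|\le G\|\lambda_z-\lambda_{z'}\|_1,
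\]
as in \cite{deng}. So Theorem~\ref{thm:upper}(c) applies with $d(z,z')=a\|s_z-s_{z'}\|$, where $a=\kappa\rho/h\ge\rho$.

This is a set of $n$ points in a square of side $a$. Add a grid with $\ell=\lceil\sqrt n\rceil$ to the square. The preceding construction serves the grid at cost $O(a^2\log n)$. Join each point to its nearest grid point by a unit conductance, at total cost at most $a^2$, and double all conductances. This serves all the points. Removing the grid by Lemma~\ref{lem:dual}(iii) gives $\Gamma(d)=O(a^2\log n)$.
\end{proof}

For fixed $\kappa$ and $h$, all $n$ models together thus cost $O(\log n)$ times the stochastic gradient budget of one model.

\subsection{Networks vs. Dendrograms}

A \emph{hierarchical network} is a tree rooted at $o$ whose other nodes are labelled by zones. Each zone labels exactly one leaf, and internal labels may repeat. The length of an edge is the distance between its labels, or $\rho$ at the root. The conductances must satisfy $\sum_e1/c_e\le1$ along every path from the root to a leaf. On such a tree, Eq.~\eqref{eq:shared} samples one term of a telescoping sum over a zone's ancestors. Let $\Gamma^{\rm tree}(d)$ be the infimum of the costs of hierarchical networks.

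\begin{theorem}\label{thm:tree}
For every metric on $n\ge2$ zones,
\[
\Gamma(d)\le\Gamma^{\rm tree}(d)\le O(\log n)\,\Gamma(d).
\]
On the planar grid of Corollary~\ref{cor:grid}, $\Gamma^{\rm tree}(d)=\Theta(\rho^2\log^2n)$, so the logarithmic factor is attained.
\end{theorem}

\begin{proof}
Merge the nodes of a hierarchical network that share a label. By the Cauchy--Schwarz inequality along each path, the resulting network serves $Z$. This gives the first inequality.

\emph{From a network to a tree.} Let $\omega$ come from an optimal network, and let $J=\lceil\log_5\sqrt n\rceil$. For each $j=0,\dots,J$, select centers greedily, in the manner of \cite{mettu}. Scan the zones $w$ in decreasing order of $\omega(\Ball(w,r_j))$, and keep $w$ if its ball is disjoint from those already kept. Every zone $w$ then has a center $p_j(w)$ within distance $2r_j$ whose ball has at least the mass of $\Ball(w,r_j)$.

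Give the leaf $z=z_{J+1}$ the ancestors $z_j=p_j(z_{j+1})$ at levels $j=J,\dots,0$, followed by $o$. Give leaf edges conductance one. Give the edge above a level-$j$ node $w$ conductance $\omega(\Ball(w,r_j))/r_j^2$. Since $d(z,z_{j+1})\le2\sum_{i>j}r_i\le r_j/2$,
\[
\omega(\Ball(z_j,r_j))\ge\omega(\Ball(z_{j+1},r_j))\ge\omega(\Ball(z,r_j/2)).
\]
By Lemma~\ref{lem:balls}, every path has resistance at most $29/4$. The edges above level $j$ have length at most $10r_j$, and their balls are disjoint. They therefore cost at most $200\,\Gamma(d)$ per level. The leaf edges cost at most $4nr_J^2\le4\rho^2\le4\,\Gamma(d)$. Multiplying all conductances by $29/4$ proves the second inequality.

\emph{The planar grid.} Take $\rho=1$ and any hierarchical network. Let $\pi_e$ be the fraction of the leaves below $e$. Averaging over the paths gives $\sum_e\pi_e/c_e\le1$. By Cauchy--Schwarz, the cost is at least $(\sum_ed_e\sqrt{\pi_e})^2$.

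We split this concave cost by scales, as in \cite{goel}. For $r=2^{-j}\in[1/\ell,1]$, call an edge \emph{heavy} if $\pi_e>r^2$, and \emph{light} otherwise. The heavy edges form a subtree containing the root. Let $U_r$ be its total length. Let $T_r=\sum_{e\text{ light}}\pi_ed_e$, which is the average length of the light part of a leaf's path. We claim that
\begin{equation}
rU_r+T_r/r\ge1/100 .
\label{eq:scale}
\end{equation}
This is clear if $T_r\ge r/2$. Otherwise, at least half of the leaves have a light part shorter than $r$. Edges at the root have length one, so each such leaf is within distance $r$ of the label of a non-root node of the heavy subtree.

Choose a maximal set of these nodes whose labels are $r$-separated, and let $s$ be its size. In the tree, they are at distance at least $r$ from each other and from the root. A tour around the heavy subtree gives $sr\le2U_r$. Half of the zones lie within $2r$ of their labels, and a disc of radius $2r$ contains at most $(4r\ell+1)^2\le25r^2n$ zones. Thus $1/2\le25r^2s\le50rU_r$, which proves Eq.~\eqref{eq:scale}.

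Now sum Eq.~\eqref{eq:scale} over $r$. The coefficient of $d_e$ on the left is
\[
\sum_{r<\sqrt{\pi_e}}r+\sum_{r\ge\sqrt{\pi_e}}\pi_e/r\le4\sqrt{\pi_e}.
\]
Hence $\sum_ed_e\sqrt{\pi_e}\ge(\log_2\ell)/400$, and the cost is $\Omega(\log^2n)$. The matching upper bound follows from the first part and Corollary~\ref{cor:grid}.
\end{proof}

Theorem~\ref{thm:tree} compares network designs. It is not a lower bound for every algorithm that consults a dendrogram.

\section{Discussion}

Our bounds count gradient evaluations. The coordinator also solves semidefinite programs and updates the active models, and this arithmetic is not counted. Any constant-factor approximation of the optimal network preserves Theorem~\ref{thm:upper}. We report no experiments.

The fusion weights are taken as given, and we do not address which weights generalize best. We also make no convergence claim for attention weights that change during training. Theorem~\ref{thm:lower} uses uniform weights and high-dimensional models. The optimal dependence on $B$, the cost in a fixed model dimension, and the cost for $\varepsilon<G/(\mu\sqrt n)$ are not determined here.

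The analysis bears on the question of zone granularity raised in \cite{sgfusion}. In the informed mode, zones that are much closer than $\varepsilon$ need no separate training. In the setting of Corollary~\ref{cor:kernel}, refining the map raises the bound on the total number of queries only logarithmically.

\section{Conclusions}

This paper introduced \textbf{ENFusion}, which shares each sampled gradient difference among all zones through an electrical network. For smooth, strongly convex, Lipschitz losses, and under the conditions of Theorem~\ref{thm:lower}, the cost of the best network determines the gradient complexity of fusion up to universal constants in cost and accuracy. On the planar grid of Corollary~\ref{cor:grid}, this complexity is $\Theta(n\log n)$. Hierarchical networks always come within a factor $O(\log n)$ of the best network, and on that grid they come no closer.

\begin{thebibliography}{99}
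\bibitem{jiang} X. Jiang et al., ``Zone-based federated learning for mobile sensing data,'' in \emph{IEEE PerCom}, 2023.
\bibitem{sgfusion} K. Nguyen, K. Tran, N. Phan, C. Borcea, R. Jin, and I. Khalil, ``SGFusion: Stochastic geographic gradient fusion in federated learning,'' arXiv:2510.23455, 2025.
\bibitem{even} M. Even, L. Massouli\'e, and K. Scaman, ``Sample optimality and all-for-all strategies in personalized federated and collaborative learning,'' arXiv:2201.13097, 2022.
\bibitem{deng} Y. Deng, I. Kuzborskij, and M. Mahdavi, ``Mixture weight estimation and model prediction in multi-source multi-target domain adaptation,'' in \emph{NeurIPS}, 2023.
\bibitem{agarwal} A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, ``Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
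\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{heinrich} S. Heinrich and E. Sindambiwe, ``Monte Carlo complexity of parametric integration,'' \emph{J. Complexity}, vol. 15, 1999.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol. 56, 2008.
\bibitem{rhee} C.-H. Rhee and P. W. Glynn, ``Unbiased estimation with square root convergence for SDE models,'' \emph{Oper. Res.}, vol. 63, 2015.
\bibitem{dolz} J. D\"olz and M. Multerer, ``Data-intrinsic approximation in metric spaces,'' arXiv:2510.13496, 2025.
\bibitem{xu} H. Xu, ``Optimal measurement network of pairwise differences,'' arXiv:1906.08599, 2019.
\bibitem{ghosh} A. Ghosh, S. Boyd, and A. Saberi, ``Minimizing effective resistance of a graph,'' \emph{SIAM Rev.}, vol. 50, 2008.
\bibitem{talagrand} M. Talagrand, ``Sample boundedness of stochastic processes under increment conditions,'' \emph{Ann. Probab.}, vol. 18, 1990.
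\bibitem{bednorz} W. Bednorz, ``A theorem on majorizing measures,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{kirszbraun} M. D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol. 22, 1934.
\bibitem{rakhlin} A. Rakhlin, O. Shamir, and K. Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{ICML}, 2012.
\bibitem{chandra} A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol. 6, 1996.
\bibitem{mettu} R. R. Mettu and C. G. Plaxton, ``The online median problem,'' \emph{SIAM J. Comput.}, vol. 32, 2003.
\bibitem{goel} A. Goel and D. Estrin, ``Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk,'' in \emph{SODA}, 2003.
\end{thebibliography}

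\end{document}
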